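\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\setlist{itemsep=1pt,topsep=3pt}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\FL}{\mathcal{FL}}
\newcommand{\FLC}[1]{\mathcal{FL}^{#1}\mathrm{TC}}
\newcommand{\FLCe}[1]{\mathcal{FL}^{#1}_{=}\mathrm{TC}}
\newcommand{\fe}{\mathfrak{e}}
\newcommand{\ft}{\mathfrak{t}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\NExp}{\textsc{NExpTime}}
\newcommand{\medge}{\mathsf{edge}}
\newcommand{\mfar}{\mathsf{far}}
\newcommand{\mnone}{\mathsf{none}}
\newcommand{\first}{\mathrm{first}}
\newcommand{\last}{\mathrm{last}}
\newcommand{\main}{\mathrm{main}}
\newcommand{\rl}{^{\leftarrow}}
\newcommand{\rr}{^{\rightarrow}}
\renewcommand{\phi}{\varphi}

\title{The Fluted Fragment with Transitive Closure}
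\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We extend the fluted fragment with a single distinguished binary relation and its transitive closure. The resulting logic contains the fluted fragment with one transitive relation. We prove that it has the finite model property in the absence of equality, and that its satisfiability and finite satisfiability problems are decidable even in the presence of equality. For every fixed $m\geq 2$, both problems are $m$-\NExp-complete for the $m$-variable sub-fragment, with or without equality.
\end{abstract}

\section{Introduction}\label{sec:intro}

In the \emph{fluted fragment} of first-order logic, $\FL$, the arguments of every atom are the most recently quantified variables, listed in the order in which they were quantified. Suppose that $\fe$ describes the direct links in a network, and that $\ft$ holds when one point can be reached from another by following links. The following sentences are fluted:
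\begin{align}
&\text{Every server can reach every client}\notag\\
&\forall x_1(\mathrm{server}(x_1)\to\forall x_2(\mathrm{client}(x_2)\to\ft(x_1,x_2)))\label{eq:eg1}\\[3pt]
&\text{Every relay sends a message to some point that it cannot reach}\notag\\
&\forall x_1(\mathrm{relay}(x_1)\to\exists x_2(\neg\ft(x_1,x_2)\wedge\exists x_3(\mathrm{msg}(x_3)\wedge\mathrm{sends}(x_1,x_2,x_3)))).\label{eq:eg2}
\end{align}
The condition that $\ft$ is the transitive closure of $\fe$, on the other hand, is not even first-order. This paper concerns the logic obtained by imposing that condition semantically.

The fluted fragment goes back to Quine~\cite{Quine69}, and owes its present definition to Purdy~\cite{Purdy96}. Pratt-Hartmann, Szwast and Tendera~\cite{PST19} showed that it has the finite model property but non-elementary complexity: satisfiability for its $m$-variable sub-fragment $\FL^m$ is $\lfloor m/2\rfloor$-\NExp-hard, and is in $(m-2)$-\NExp{} for $m\geq 3$.

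Pratt-Hartmann and Tendera~\cite{PT19} added one distinguished \emph{transitive} relation. They proved that every satisfiable sentence of the resulting logic $\FL^m1\mathrm{T}$ has a model of $(m+1)$-tuply exponential size. With equality the finite model property fails, but they later showed that satisfiability is in $m$-\NExp{} and finite satisfiability in $(m+1)$-\NExp~\cite{PT22}. With counting quantifiers they obtained an $(m+1)$-\NExp{} bound~\cite{PT23}. They also showed that three transitive relations, or two together with equality, cause undecidability already with two variables~\cite{PT19,PT22}.

Transitive closure is a more demanding notion than transitivity. If $\ft$ need only be transitive, then a model of~\eqref{eq:eg1} can simply declare all the required pairs to be related. If $\ft$ is the closure of $\fe$, each pair must be joined by a path. The points on these paths have requirements of their own, and the paths must not destroy the witnesses required by sentences such as~\eqref{eq:eg2}. For two-variable logic, this makes all the difference. Michaliszyn~\cite{Mich26} has recently shown that satisfiability is decidable in the presence of one transitive relation, but undecidable in the presence of one relation and its transitive closure. Known decidable logics with transitive closure typically restrict its use. In propositional dynamic logic~\cite{FL79}, even with negation of atomic programs~\cite{LW05}, a closure cannot be complemented, and the same holds for the guarded fragment with transitive closure in guards~\cite{Mich09}. Kiero\'nski and Michaliszyn~\cite{KM12} allow one closure to be used freely, but only in universal two-variable sentences with constants.

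We show that the fluted fragment tolerates the free use of one transitive closure. Denote the $m$-variable logic by $\FLC{m}$, or by $\FLCe{m}$ if equality is allowed. For every $m\geq 2$, every satisfiable sentence of $\FLC{m}$, and every finitely satisfiable sentence of $\FLCe{m}$, has a model of $m$-tuply exponential size. The satisfiability and finite satisfiability problems for both logics are $m$-\NExp-complete. A transitive relation is its own closure, so our upper bounds apply to the logics with one transitive relation studied in~\cite{PT19,PT22}. There they save one exponential on the model size in~\cite{PT19} and on the bound for finite satisfiability in~\cite{PT22}; see Table~\ref{tab:results}. Our lower bound uses the closure in an essential way, and is not claimed for those weaker logics. We do not treat counting quantifiers.

\begin{table}[ht]
\centering
\begin{tabular}{l|c|c|c|l}
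 & finite models & satisfiability & finite satisfiability & \\ \hline
$\FL^m1\mathrm{T}$ & yes & in $(m+1)$-\NExp & in $(m+1)$-\NExp & \cite{PT19}\\
$\FL^m_=1\mathrm{T}$ & no & in $m$-\NExp & in $(m+1)$-\NExp & \cite{PT22}\\ \hline
$\FLC{m}$ & yes & $m$-\NExp-complete & $m$-\NExp-complete & Cor.~\ref{cor:main}\\
$\FLCe{m}$ & no & $m$-\NExp-complete & $m$-\NExp-complete & Cor.~\ref{cor:main}
\end{tabular}
\caption{Earlier and present results for $m\geq 2$. The first column of entries indicates whether the logic has the finite model property.}
\label{tab:results}
\end{table}

\section{Preliminaries}\label{sec:prelim}

Signatures are relational and may contain proposition letters. Fix variables $x_1,x_2,\dots$. A \emph{fluted $k$-atom} is an atom whose list of arguments is a possibly empty suffix of $x_1,\dots,x_k$; for $k\geq2$, this includes $x_{k-1}=x_k$. The sets $\FL^{[k]}_=$ are the smallest sets such that $\FL^{[k]}_=$ contains the fluted $k$-atoms, is closed under Boolean operations, and contains $\exists x_{k+1}\phi$ and $\forall x_{k+1}\phi$ whenever $\phi\in\FL^{[k+1]}_=$.

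The sentences of $\FLCe{m}$ are the members of $\FL^{[0]}_=$ that use only the variables $x_1,\dots,x_m$. They may feature two distinguished binary predicates, $\fe$ and $\ft$. In every structure, $\ft$ is required to hold of $(a,b)$ just in case there is an $\fe$-walk of positive length from $a$ to $b$. Omitting equality gives $\FLC{m}$. We always assume $m\geq2$. Two sentences are \emph{graph-equivalent} if the same $\{\fe,\ft\}$-structures can be expanded to models of each.

A \emph{fluted $k$-type} for a sentence $\phi$ is an assignment of truth values to the predicates of $\phi$ of arity at most $k$. Here $\fe$ and $\ft$ always count as binary predicates of $\phi$, and equality counts if it occurs in $\phi$. We identify such a type with the corresponding conjunction of literals. Every $k$-tuple in a structure has exactly one fluted $k$-type. The \emph{tail} of a fluted $k$-type is its restriction to the predicates of arity less than $k$. Thus the tail of the type of $a_1,\dots,a_k$ is the type of $a_2,\dots,a_k$.

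Put $K_0(n)=n$ and $K_{j+1}(n)=2^{K_j(n)}$. A function is \emph{$j$-tuply exponential} if it is bounded by $K_j(p(n))$ for some polynomial $p$, and $j$-\NExp{} is non-deterministic $j$-tuply exponential time.

The following normal form is standard.

\begin{lemma}\label{lma:nf}
From an $\FLCe{m}$-sentence we can compute, in polynomial time, a graph-equivalent sentence
\begin{equation}\label{eq:nf}
\chi\wedge\bigwedge_{i=1}^{s}\forall x_1\cdots\forall x_{m-1}\,(p_i\leftrightarrow\exists x_m\,\psi_i),
\end{equation}
where $\chi$ is a Boolean combination of proposition letters, each $p_i$ is a fluted $(m-1)$-atom with a non-distinguished predicate, and each $\psi_i\in\FL^{[m]}_=$ is quantifier-free. Equality is not introduced.
\end{lemma}
\begin{proof}
Write $\forall$ as $\neg\exists\neg$. Replace an innermost subformula $\exists x_{k+1}\psi$ by an atom $p(x_1,\dots,x_k)$ with $p$ fresh, and add the definition $\forall x_1\cdots\forall x_k(p(x_1,\dots,x_k)\leftrightarrow\exists x_{k+1}\psi)$. Repeat until only proposition letters remain. In each definition, raise all variable indices by $m-k-1$ and prefix vacuous universal quantifiers.
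\end{proof}

\section{The decidability of fluted logic with one transitive closure}\label{sec:upper}

Most of the work concerns two variables. We translate the problem into one about coloured graphs, and show that the strongly connected components of these graphs can be kept small. We then extract a small \emph{skeleton} from a graph, and build from it a finite \emph{certificate} of satisfiability. Further variables are eliminated one at a time, at the cost of one exponential each.

\subsection{The logic $\FLCe{2}$}

Fix a sentence $\phi$ of the form~\eqref{eq:nf} with $m=2$. We guess truth values for the proposition letters that satisfy $\chi$, and substitute them throughout. Each $p_i$ is now a unary atom or a truth value. For a fluted 2-type $\alpha$, let $I_\alpha$ be the set of $i$ such that $\alpha$ makes (the predicate of) $p_i$ true. A fluted 2-type is \emph{$\alpha$-good} if it falsifies $\psi_i$ for every $i\notin I_\alpha$.

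A \emph{colour} is a fluted 2-type $\alpha$ that is $\alpha$-good, makes equality true (if present), and makes $\ft$ true if it makes $\fe$ true. We think of it as the type of a pair $(a,a)$. Let $C$ be the set of colours and $N=|C|$; thus $N$ is exponential in $\|\phi\|$.

By a \emph{graph} we mean a non-empty, possibly infinite, directed graph without loops, in which every element $a$ has a colour $c(a)$. Its \emph{cliques} are its strongly connected components, singletons included. The \emph{mode} of a pair $(a,b)$ of distinct elements is $\medge$ if it is an edge, $\mfar$ if it is not an edge but $b$ is reachable from $a$, and $\mnone$ otherwise. These modes stand for $\fe\wedge\ft$, $\neg\fe\wedge\ft$ and $\neg\fe\wedge\neg\ft$ respectively.

Let $\alpha,\beta$ be colours and $\kappa$ a mode. A fluted 2-type \emph{fits} $(\alpha,\kappa,\beta)$ if it is $\alpha$-good, agrees with $\kappa$ on $\fe$ and $\ft$, agrees with $\beta$ on the unary predicates, and makes equality false (if present). If some type fits, we say that $\kappa$ is \emph{permitted} for $(\alpha,\beta)$. A list $(\kappa_1,\beta_1),\dots,(\kappa_k,\beta_k)$ with $k\leq s$ is \emph{sufficient} for $\alpha$ if there are types $\theta_j$ fitting $(\alpha,\kappa_j,\beta_j)$ such that each $\psi_i$ with $i\in I_\alpha$ is satisfied by some $\theta_j$ or, in the case where $\phi$ features equality, by $\alpha$ itself. Both notions can be tested in exponential time. A graph is a \emph{solution} if the following hold.
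\begin{description}
\item[(P1)] $c(a)$ makes $\ft$ true if and only if it makes $\fe$ true or the clique of $a$ has more than one element.
\item[(P2)] The mode of every pair of distinct elements is permitted for their colours.
\item[(P3)] Every $a$ has a set $W(a)$ of at most $s$ other elements, its \emph{witnesses}, whose modes from $a$ and colours form a list sufficient for $c(a)$.
\end{description}

\begin{lemma}\label{lma:solution}
If $\phi$ has a model, then there is a solution, which is finite if the model is. Conversely, every solution yields a model of $\phi$ over the same domain.
\end{lemma}
\begin{proof}
Take a model. If $\phi$ is equality-free, first replace each element by two indistinguishable copies; then $\ft$ is still the closure of $\fe$, and no element need serve as its own witness. Colour $a$ with the type of $(a,a)$, delete the loops of $\fe$, and choose witnesses for the conjuncts of $\phi$.

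Given a solution, assign to $(a,a)$ the type $c(a)$, to the pairs $(a,b)$ with $b\in W(a)$ the types supplied by (P3), and to every other pair any type that fits. These assignments agree on the unary predicates, and no two of them concern the same binary atom. By (P1) and the definition of modes, $\ft$ is the closure of $\fe$.
\end{proof}

Some sentences have only infinite models, for example $\forall x_1\exists x_2\,\ft(x_1,x_2)\wedge\forall x_1\forall x_2(\ft(x_1,x_2)\to x_1\neq x_2)$ from~\cite{PT22}. We therefore need a finite substitute for solutions. A \emph{certificate} is a finite graph, partitioned into \emph{blocks} that induce strongly connected subgraphs, which satisfies (P2), (P3), the version of (P1) with `block' in place of `clique', and the following condition. Call a clique \emph{open} if it comprises more than one block.
\begin{description}
\item[(P4)] If $\alpha$ and $\beta$ are colours, possibly equal, that occur in the same open clique, then $\mnone$ is permitted for $(\alpha,\beta)$, and so is at least one of $\medge$ and $\mfar$.
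\end{description}
A certificate without open cliques is a finite solution.

\begin{lemma}\label{lma:unfold}
If there is a certificate, then $\phi$ has a model. If in addition $\phi$ is equality-free, it has a model over the domain of the certificate.
\end{lemma}
\begin{proof}
Replace each open clique $U$ by $U\times\mathbb{Z}$, keeping colours. An edge $(a,b)$ in $U$ gives rise, for all $n$, to an edge from $(a,n)$ to $(b,n)$ if $a$ and $b$ lie in the same block, and to $(b,n+1)$ otherwise. An edge between different cliques gives rise to edges between all copies of its endpoints. Finally, turn into an edge every pair of mode $\mfar$ for which $\mfar$ is not permitted; this does not affect reachability.

The cliques of the new graph are the copies of blocks, so (P1) holds. If $a$ and $b$ lie in different cliques of the certificate, then any copies of them have the same mode as $(a,b)$. Indeed, a path from $a$ to $b$ can be lifted by working forwards from the given copy of $a$ in the first clique, and backwards from the given copy of $b$ in the last. Modes within a copy of a block are also unchanged. The remaining pairs lie in some $U\times\mathbb{Z}$, and their modes are permitted by (P2) and (P4) for the certificate. For (P3), we need only consider a witness $b$ of $a$ in another block of the same open clique. If $(a,b)$ is an edge, then $(a,n)$ uses $(b,n+1)$. If not, it uses any reachable copy of $b$. So the new graph is a solution.

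If $\phi$ is equality-free, apply the construction of Lemma~\ref{lma:solution} to the certificate itself, with one change. For $a$ in an open clique, assign to $(a,a)$ a type that fits $(c(a),\medge,c(a))$ or $(c(a),\mfar,c(a))$, as (P4) allows. No witness is lost, since sufficiency does not refer to the pair $(a,a)$ in this case.
\end{proof}

We now set out to compress a solution into a certificate. The first step has a counterpart for transitive relations in~\cite{ST13}; here we must also keep the cliques connected.

\begin{lemma}\label{lma:cliques}
If there is a solution, then there is one, over a subset of its domain, in which every clique has at most $\ell$ elements, where $\ell$ is bounded by a fixed polynomial in $N$ and $s$.
\end{lemma}
\begin{proof}
Let $X(a)$ consist of $a$ and its witnesses of mode $\mfar$. By adding edges, which changes neither reachability nor the modes of witnesses, we may assume:
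\begin{quote}
$(*)$\quad if $b$ is reachable from $a$, and $\medge$ is permitted for $(c(a),c(b))$, then $(a,b)$ is an edge just in case $b\notin X(a)$.
\end{quote}
Shortest paths then have length at most $(s+1)N^2$. For if $s+2$ edges on a path had the same pair of colours, the source of the first would have an edge to the target of one of the others.

For each clique $Q$ we choose a subset $H(Q)$. For each colour $\alpha$, it contains $s+2$ elements of $Q$ of colour $\alpha$, or all of them if there are fewer. It also contains elements of colour $\alpha$ whose sets $X(a)$ have the same intersection as those of all the elements of $Q$ of colour $\alpha$. Since $|X(a)|\leq s+1$, at most $s+2$ elements are needed for this. By $(*)$, every element with an edge into $Q$ has an edge into $H(Q)$, and every element with an edge from $Q$ has an edge from $H(Q)$.

Let $Q_1$ consist of $H(Q)$ together with a shortest path for each pair of its elements. Obtain $Q_2$ from $Q_1$ by adding the witnesses in $Q$ of the elements of $Q_1$, and, for each colour, a \emph{reserve} of $s+1$ elements of $Q\setminus Q_1$ of that colour, or all of them if there are fewer. Restrict the graph to the union of the sets $Q_2$. Suppose that $a\in Q_2$ has lost a witness $b$ in the clique $Q'$. Then the reserve of colour $c(b)$ in $Q'$ is full. Replace $b$ by a member $b'$ of this reserve distinct from $a$ and its other witnesses, and make $(a,b')$ an edge just in case $(a,b)$ was one.

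The altered pairs $(a,b')$ have $b'\notin Q'_1$, and if $Q'=Q$ they also have $a\notin Q_1$. Hence $Q_2$ is strongly connected, because $Q_1$ is, and every other element of $Q_2$ retains an edge from $H(Q)$ and an edge to $H(Q)$. If there was an edge from $Q$ to a different clique $Q'$, there is still one from $H(Q)$ to $H(Q')$. New edges join only elements that were already connected. So reachability among the remaining elements is unchanged. Moreover $|Q_2|>1$ whenever $|Q|>1$. Conditions (P1)--(P3) follow.
\end{proof}

Fix a solution as in Lemma~\ref{lma:cliques}, and enumerate the elements of each clique. For distinct cliques, write $Q<Q'$ if $Q'$ is reachable from $Q$, and call the ordered pair $(Q,Q')$ \emph{adjacent} if there is an edge from $Q$ to $Q'$. The \emph{contact} of $(Q,Q')$ is the matrix of modes from the elements of $Q$ to those of $Q'$. Let $\col(Q)$ be the set of colours occurring in $Q$, and define
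\[
\Pi(Q)=\bigcup_{Q'>Q}\col(Q'),\qquad D(Q)=\bigcup_{Q'\leq Q}\col(Q').
\]
Let $F(Q)$ be the set of colours that occur in the solution, but only in cliques $Q'\geq Q$. The set $\Pi(Q)$ plays the part of the super-types of~\cite{PT19}. By analogy with the kings of~\cite{GKV97}, call $Q$ \emph{royal} if $\col(Q)\cap F(Q)\neq\emptyset$. Each colour can be responsible for at most one royal clique, so there are at most $N$ of them.

The \emph{type} $\sigma(Q)$ of a clique records the colours of its elements, its internal edges, the sets $\Pi(Q)$, $D(Q)$ and $F(Q)$, and its contacts to and from every other royal clique. If $Q$ is royal, the type also records which royal clique it is. The number $S$ of types is at most exponential in a polynomial in $N$ and $s$. The \emph{rank} $\rho(Q)\leq 2N$ is $|F(Q)|$ plus the number of royal cliques above $Q$; it is determined by the type. If $Q<Q'$, then
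\begin{equation}\label{eq:mono}
\col(Q')\cup\Pi(Q')\subseteq\Pi(Q),\quad D(Q)\subseteq D(Q'),\quad F(Q')\subseteq F(Q),\quad \rho(Q')\leq\rho(Q).
\end{equation}
Furthermore,
\begin{equation}\label{eq:strict}
\rho(Q')<\rho(Q)\quad\text{if $Q<Q'$ and either clique is royal or $\col(Q')\cap F(Q)\neq\emptyset$.}
\end{equation}
Indeed, a royal $Q'$ is counted in $\rho(Q)$ but not in $\rho(Q')$. In the other cases, some colour of $Q$ or $Q'$ lies in $F(Q)\setminus F(Q')$.

Call a pair of cliques $(Q,Q')$ a \emph{link} if some adjacent pair has types $\sigma(Q),\sigma(Q')$. Links satisfy~\eqref{eq:mono}. For a link $(Q,Q')$, every royal clique above $Q'$ is above $Q$, and every royal clique below $Q$ is below $Q'$. A link involving a royal clique is itself an adjacent pair. All this holds because the relevant information is recorded in the types.

A \emph{skeleton} is a set $V$ of cliques, containing at least one of each type, together with a set of links between members of $V$, called \emph{arcs}, subject to two conditions. Here and below, a \emph{walk} is a non-empty sequence of consecutive arcs.
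\begin{description}
\item[(S1)] If $Q\in V$ and $Q<Q'$, there is a walk from $Q$ to a member of $V$ of type $\sigma(Q')$. If $(Q,Q')$ is not adjacent, there is such a walk of length at least 2.
\item[(S2)] If $Q,Q'\in V$, $Q<Q'$ and $\rho(Q')<\rho(Q)$, there is a walk from $Q$ to $Q'$.
\end{description}

\begin{lemma}\label{lma:skeleton}
There is a skeleton with at most $3S^2(S+1)^{2N}$ members. If the solution is finite, there is an acyclic one.
\end{lemma}
\begin{proof}
In general, take one clique of each type and let all links between them be arcs. Every path of adjacent cliques projects to a walk, which gives (S1) and (S2).

Suppose that the solution is finite. Let $\prec$ be a linear order on the cliques that extends $<$ and puts cliques of greater rank first; the words `first' and `last' refer to $\prec$. Say that $Q'$ is \emph{accessible} from a type $\sigma$ if there is a path of adjacent cliques $Q_0,\dots,Q_h=Q'$, with $h\geq1$, such that $Q_0$ has type $\sigma$ and $\rho(Q_0)>\rho(Q_1)=\dots=\rho(Q_h)$. Let $V$ be the least set containing the following cliques, whenever they exist, for all types $\sigma,\sigma'$:
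\begin{enumerate}[label=(\alph*)]
\item the last clique of type $\sigma$, and the last clique of type $\sigma$ that lies below some clique of type $\sigma'$;
\item the first clique of type $\sigma'$ that is accessible from $\sigma$;
\item for each $Q'\in V$ of rank less than that of $\sigma$, the last clique of type $\sigma$ that lies below $Q'$.
\end{enumerate}
Clause (c) increases rank, so it is iterated at most $2N$ times, and the bound on $|V|$ follows. The arcs are the links $(Q,Q')$ in $V$ with $Q\prec Q'$.

We prove (S1) by downward induction on $Q$ along $\prec$. If $(Q,Q')$ is adjacent, there is an arc from $Q$ to the last clique of type $\sigma(Q')$. Otherwise, take $Q_1<Q'$ with $(Q,Q_1)$ adjacent. There is an arc from $Q$ to the last clique of type $\sigma(Q_1)$ that lies below a clique of type $\sigma(Q')$, and the inductive hypothesis continues the walk from there.

For (S2), we first show that if $Q,Q'\in V$ and $Q'$ is accessible from $\sigma(Q)$, then there is a walk from $Q$ to $Q'$. We use upward induction on $Q'$. Take a path $Q_0,\dots,Q_h$ as in the definition. If $h=1$, then $(Q,Q')$ is a link, and $Q\prec Q'$ because $Q$ has greater rank. If $h>1$, let $Q''$ be the first clique of type $\sigma(Q_{h-1})$ accessible from $\sigma(Q)$. Then $Q''\in V$, and $(Q'',Q')$ is an arc, so we may apply the inductive hypothesis to $Q''$.

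Now (S2) follows by downward induction on $Q$. Take $Q_1\leq Q'$ with $(Q,Q_1)$ adjacent. If $\rho(Q_1)=\rho(Q')$, then $Q'$ is accessible from $\sigma(Q)$. Otherwise, there is an arc from $Q$ to the last clique of type $\sigma(Q_1)$ below $Q'$, which belongs to $V$ by (c), and to which the inductive hypothesis applies.
\end{proof}

A skeleton has enough paths, but may have too many, because it does not provide witnesses of mode $\mnone$. To restore them we make tagged copies of its members. A copy tagged with a set of colours $G$ can be entered from outside only by a clique that is obliged to reach some colour not in $G$.

\begin{lemma}\label{lma:build}
If $V$ is a skeleton, there is a certificate with $O(|V|\cdot2^N\ell^2(s+1))$ elements. If $V$ is acyclic, this certificate has no open cliques.
\end{lemma}
\begin{proof}
A \emph{tag} is either the symbol $*$ or a pair $(G,\epsilon)$ with $G\subseteq C$ and $\epsilon\in\{0,1\}$. The tag $*$ is \emph{available} for every clique, and $(G,\epsilon)$ is available for $Q$ if $G\cap D(Q)=\emptyset$. Each royal clique gives rise to a single \emph{node}, with tag $*$. Each non-royal $Q\in V$ gives rise to the nodes $(Q,\nu,i,j)$, where $\nu$ is a tag available for $Q$, $i\in\{0,1,2\}$ is the \emph{phase}, and $0\leq j\leq\ell s$. Write $Q_x$ and $\nu_x$ for the clique and tag of the node $x$; we say that $x$ lies \emph{over} $Q_x$. There is an \emph{arrow} from $x$ to $y$ if $x\neq y$, the pair $(Q_x,Q_y)$ is an arc, and
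\[
\nu_y=*,\quad\text{or}\quad\nu_y=\nu_x,\quad\text{or}\quad\nu_y=(G,\epsilon)\text{ with }F(Q_x)\not\subseteq G .
\]
We say that $x$ \emph{leads to} $y$ if a non-empty sequence of arrows runs from $x$ to $y$.

\emph{Lifting walks.} Let $x\neq y$, and suppose that $\nu_y=*$, or $\nu_y=(G,\epsilon)$ with $F(Q_x)\not\subseteq G$. We claim that every walk from $Q_x$ to $Q_y$ lifts to a sequence of arrows from $x$ to $y$. If the walk has length at least 2, we can also arrange that consecutive non-royal nodes have different phases. To see this, give every non-royal intermediate clique the tag $\nu_y$, which is available by~\eqref{eq:mono}, and a phase different from those of its neighbours. It remains to check the arrows that leave a royal intermediate clique $R$ when $\nu_y=(G,\epsilon)$. Since $\col(R)\subseteq D(Q_y)$ is disjoint from $G$ and meets $F(R)$, we have $F(R)\not\subseteq G$, as required.

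The last observation applies to any royal $R<Q_y$. Together with~\eqref{eq:strict}, (S2) and the properties of links, it gives:
\begin{equation}\label{eq:royal}
\text{if $x$ or $y$ is royal, then $x$ leads to $y$ if and only if $Q_x<Q_y$.}
\end{equation}

\emph{The graph.} Call $Q'\neq Q$ a \emph{witness clique} of $Q$ if it contains a witness of some element of $Q$. There are at most $\ell s$ of these. For each non-royal node $x$ and each non-royal witness clique $Q'>Q_x$ of $Q_x$, take the walk given by (S1). Choose a node $y\neq x$ over its endpoint, with tag $*$ and the same phase as $x$, using different nodes for different $Q'$. Then $x$ leads to $y$. We say that $(x,y)$ is \emph{designated} for $Q'$.

The certificate has one block $B_x$ for each node $x$, which is a copy of $Q_x$ with its colours and internal edges. For $x\neq y$, there are no edges from $B_x$ to $B_y$ unless $x$ leads to $y$. If it does, we use the first applicable rule below. To \emph{copy} a contact is to place edges exactly where it has the entry $\medge$.
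\begin{enumerate}[label=(\roman*)]
\item If $x$ or $y$ is royal, copy the contact of $(Q_x,Q_y)$.
\item If $(x,y)$ is designated for $Q'$, copy the contact of $(Q_x,Q')$.
\item If there is an arrow from $x$ to $y$, copy the contact of some adjacent pair of types $\sigma(Q_x),\sigma(Q_y)$.
\item Otherwise, join by an edge exactly those pairs of elements for which $\mfar$ is not permitted.
\end{enumerate}
Every arrow yields an edge between the corresponding blocks, unless it is designated for some $Q'$ with $(Q_x,Q')$ not adjacent. In that case the walk chosen by (S1) has length at least 2. It lifts to a sequence of arrows none of which is designated, since designated pairs consist of non-royal nodes of equal phase. Hence, for $x\neq y$, the block $B_y$ is reachable from $B_x$ exactly when $x$ leads to $y$. In particular, rules (i)--(iii) reproduce the modes of the contacts that they copy.

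\emph{Condition (P2).} Modes within blocks, and modes arising from (i)--(iii), occur in the solution. In case (iv), \eqref{eq:mono} gives $\col(Q_y)\subseteq\Pi(Q_x)$, so $\medge$ or $\mfar$ is permitted, and the rule selects a permitted mode. Suppose finally that $x\neq y$ and $x$ does not lead to $y$. It suffices to show that $\col(Q_y)\cap F(Q_x)=\emptyset$, because then each colour of $Q_y$ occurs in some clique that is neither equal to nor above $Q_x$, so that $\mnone$ is permitted. Let $\beta$ lie in this intersection. Then $Q_x\leq Q_y$. Equality would make this clique royal, and so give $x=y$. Thus $Q_x<Q_y$, and~\eqref{eq:strict} and (S2) supply a walk from $Q_x$ to $Q_y$. If $\nu_y=(G,\epsilon)$, then $\beta\in F(Q_x)\setminus G$, since $\beta\in D(Q_y)$. So the walk lifts, and $x$ leads to $y$, a contradiction.

\emph{Condition (P3).} Fix $x$. Witnesses inside $Q_x$ are copied into $B_x$. For each witness clique $Q'$ of $Q_x$, we find a node $y\neq x$ over a clique of type $\sigma(Q')$ such that the modes from $B_x$ to $B_y$ are given by the contact of $(Q_x,Q')$.
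\begin{itemize}
\item If $Q'$ is royal, take its node, and apply~\eqref{eq:royal} and rule (i).
\item If $Q'$ is non-royal and $Q_x$ is royal, take any node over a clique of type $\sigma(Q')$. That type records the contact from $Q_x$, so~\eqref{eq:royal} and rule (i) apply again.
\item If neither is royal and $Q_x<Q'$, take the designated node.
\item If neither is royal and $Q_x\not<Q'$, put $G=F(Q_x)$. A colour of $G$ in a clique $Q''\leq Q'$ would give $Q_x\leq Q''\leq Q'$, so $G\cap D(Q')=\emptyset$. Take a node $y$ over a clique of type $\sigma(Q')$ with a tag $(G,\epsilon)\neq\nu_x$. By~\eqref{eq:mono}, every node $z$ on a sequence of arrows starting at $x$ has $F(Q_z)\subseteq G$. No such sequence can therefore enter the tag $(G,\epsilon)$, and $x$ does not lead to $y$.
\end{itemize}
The component $j$ allows us to use different nodes for different $Q'$.

\emph{Conditions (P1) and (P4).} The block version of (P1) is inherited from the solution. Let $B_x$ and $B_y$, possibly equal, lie in an open clique. Then each of $x$ and $y$ leads to the other. By~\eqref{eq:mono}, $\col(Q_y)\subseteq\Pi(Q_x)$, so $\medge$ or $\mfar$ is permitted for the colours concerned. Also $F(Q_x)=F(Q_y)$, and $y$ is not royal by~\eqref{eq:royal}. Hence $\col(Q_y)\cap F(Q_x)=\emptyset$, and $\mnone$ is permitted. If $V$ is acyclic, then so are the arrows, and no clique is open.
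\end{proof}

\begin{lemma}\label{lma:two}
The satisfiability and finite satisfiability problems for $\FLCe{2}$ are in $2$-\NExp. Every finitely satisfiable $\FLCe{2}$-sentence, and every satisfiable $\FLC{2}$-sentence, has a model of doubly exponential size.
\end{lemma}
\begin{proof}
By Lemmas~\ref{lma:nf}, \ref{lma:solution} and \ref{lma:cliques}--\ref{lma:build}, a satisfiable sentence has a certificate of doubly exponential size, and a finitely satisfiable one has such a certificate without open cliques. The converses, and the bounds on models, follow from Lemmas~\ref{lma:solution} and~\ref{lma:unfold}. A certificate can be guessed, together with its blocks and witnesses, and checked in doubly exponential time.
\end{proof}

\subsection{The logics $\FLCe{m}$ for $m\geq2$}

The next lemma is a version of the variable-elimination technique of~\cite{PST19,PT19,PT22}. We give a proof because we need the underlying graph to be left exactly as it is.

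\begin{lemma}\label{lma:eliminate}
Let $m\geq3$. From an $\FLCe{m}$-sentence we can compute, in exponential time, a graph-equivalent $\FLCe{m-1}$-sentence. Equality is not introduced.
\end{lemma}
\begin{proof}
Let $\phi$ have the form~\eqref{eq:nf}. For a fluted $(m-1)$-type $\pi$, let $I_\pi$ be the set of $i$ such that $\pi$ makes $p_i$ true. For $J\subseteq I_\pi$, let $\Theta_{\pi,J}$ be the set of fluted $m$-types that satisfy $\psi_i$ for all $i\in J$ and falsify $\psi_i$ for all $i\notin I_\pi$. Let $\omega_{\pi,J}$ be the disjunction of their tails. Take fresh predicates $q_\pi$ of arity $m-2$ and $w_{\pi,i}$ of arity $m-1$. Let $\phi'$ be the conjunction of $\chi$ and, for all $\pi$, all $i\in I_\pi$ and all $J\subseteq I_\pi$, the sentences
\begin{align*}
&\forall x_1\cdots\forall x_{m-1}\,(\pi\to q_\pi(x_2,\dots,x_{m-1})),\\
&\forall x_1\cdots\forall x_{m-2}\,\big(q_\pi(x_1,\dots,x_{m-2})\to\exists x_{m-1}\,w_{\pi,i}(x_1,\dots,x_{m-1})\big),\\
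&\forall x_1\cdots\forall x_{m-2}\,\Big(q_\pi(x_1,\dots,x_{m-2})\to\forall x_{m-1}\big(\textstyle\bigwedge_{i\in J}w_{\pi,i}(x_1,\dots,x_{m-1})\to\omega_{\pi,J}\big)\Big).
\end{align*}

Given a model of $\phi$, let $q_\pi$ hold of $\bar b$ if some tuple $a\bar b$ has type $\pi$. Fix one such $a$, and let $w_{\pi,i}$ hold of $\bar bd$ just in case $\psi_i$ holds of $a\bar bd$. This yields a model of $\phi'$.

Conversely, take a model of $\phi'$. Given an $m$-tuple $a\bar bd$, let $\pi$ be the type of $a\bar b$, and let $J$ be the set of $i\in I_\pi$ such that $w_{\pi,i}$ holds of $\bar bd$. Some $\theta\in\Theta_{\pi,J}$ has the type of $\bar bd$ as its tail. Interpret the $m$-ary predicates on $a\bar bd$ according to $\theta$. Then, for fixed $a\bar b$, the formula $\psi_i$ holds for some $d$ if $i\in I_\pi$, and for no $d$ otherwise. So we have a model of $\phi$. As $m\geq3$, neither direction alters a binary predicate of $\phi$.
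\end{proof}

\begin{theorem}\label{th:upper}
Let $m\geq2$. Every satisfiable $\FLC{m}$-sentence, and every finitely satisfiable $\FLCe{m}$-sentence, has a model of $m$-tuply exponential size. The satisfiability and finite satisfiability problems for $\FLCe{m}$ are in $m$-\NExp.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lma:eliminate} $m-2$ times, and then Lemma~\ref{lma:two}.
\end{proof}

\section{A matching lower bound}\label{sec:lower}

This section is devoted to the following theorem.

\begin{theorem}\label{th:lower}
For every $m\geq2$, the satisfiability problem for $\FLC{m}$ is $m$-\NExp-hard.
\end{theorem}

A \emph{tiling system} consists of a finite set $\mathcal{C}$ of tiles and relations $\mathcal{C}_H,\mathcal{C}_V\subseteq\mathcal{C}^2$. A \emph{tiling} of the torus of side $k$ is a map $f:\mathbb{Z}_k^2\to\mathcal{C}$ such that $(f(p,q),f(p+1,q))\in\mathcal{C}_H$ and $(f(p,q),f(p,q+1))\in\mathcal{C}_V$ for all $p,q$. The following problem is $m$-\NExp-hard: given a tiling system, a tile $c_0$ and $n\geq1$ in unary, decide whether the torus of side $K_m(n)$ has a tiling with $f(-1,-1)=c_0$. This is the standard encoding of machines by tilings~\cite[Sec.~6.1]{BGG97}, with the initial row absorbed into the set of tiles and the torus translated.

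Fix $m$ and an instance of this problem, and write $K_j$ for $K_j(n)$. We first show how to attach numbers below $K_{m-1}$ to elements, and to test them for inequality. We then use transitive closure to obtain one more exponential.

\subsection{Registers}

Call an atom \emph{forward} if its arguments form an interval of the sequence of quantified variables, as in~\cite{Bed21}. We may freely use sentences $\forall x_1\cdots\forall x_{k-1}\mathsf{Q}x_k\,\psi$, where $\mathsf{Q}$ is $\forall$ or $\exists$ and $\psi$ is a Boolean combination of forward atoms. Indeed, an atom $p(x_i,\dots,x_j)$ with $j<k$ can be replaced by a fresh $p'(x_1,\dots,x_k)$, if we add, for both signs, the fluted sentence
\[
\forall x_1\cdots\forall x_j\,(\pm p(x_i,\dots,x_j)\to\forall x_{j+1}\cdots\forall x_k\,{\pm p'}(x_1,\dots,x_k)).
\]
This needs no additional variables. For legibility we rename variables freely, and write $\oplus$ for exclusive disjunction.

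We use nested counters in the manner of Stockmeyer~\cite{Stock74}. As in~\cite{PST19}, each binary digit is stored twice, so that it can be read from the left or from the right. By induction on $j\geq1$, we define \emph{registers of level $j$}, which assign numbers in $[0,K_j)$ to tuples, and \emph{$j$-standard} structures. Every structure is $0$-standard.

A $k$-ary register of level 1 is a list of $n$ predicates of arity $k$, read as binary digits. It is always \emph{coherent}. For $j\geq2$, a $k$-ary register $r$ of level $j$ is a pair of $(k+1)$-ary predicates $r\rl,r\rr$. It is coherent in a $(j-1)$-standard structure if
\[
r\rl(d,\bar a)\leftrightarrow r\rr(\bar a,d')
\]
holds for all $\bar a$ and all $d,d'$ in $P_{j-1}$ with $v_{j-1}(d)=v_{j-1}(d')$. In that case, $r(\bar a)$ is the number whose digit in position $v_{j-1}(d)$ is given by $r\rl(d,\bar a)$, for each $d$ in $P_{j-1}$. Position 0 is the least significant.

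A structure is $j$-standard if it is $(j-1)$-standard, and interprets coherent unary registers $v_j,v_j^+$ of level $j$ and unary predicates $P_j,\first_j,\last_j$ as follows. On every element, $v_j^+=v_j+1\bmod K_j$, while $\first_j$ and $\last_j$ hold just in case $v_j=0$ and $v_j=K_j-1$, respectively. On $P_j$, the register $v_j$ takes every value in $[0,K_j)$. Notice that, in a $(j-1)$-standard structure, every function from $k$-tuples to $[0,K_j)$ can be represented by a fresh coherent register.

A property of $(j-1)$-standard structures is \emph{definable with $k$ variables} if we can compute in polynomial time an $\FLC{k}$-sentence, possibly with fresh predicates, such that a $(j-1)$-standard structure has the property just in case it can be expanded to a model of that sentence. We write $[p(x)]$ for 1 if $p(x)$ holds and 0 otherwise.

\begin{lemma}\label{lma:registers}
Fix $j\geq1$. The following properties of $(j-1)$-standard structures are definable. All registers named have level $j$, and in \textup{(b)--(e)} they are assumed coherent.
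\begin{enumerate}[label=\textup{(\alph*)}]
\item The $k$-ary register $r$ is coherent: with $k+j$ variables.
\item $\forall x_1\cdots\forall x_k\,(\psi\to r(\bar y)\neq r'(\bar z))$, where $\psi$ is a Boolean combination of forward atoms, $\bar y$ is a prefix of $x_1,\dots,x_k$, and $\bar z$ is a suffix: with $k+j-1$ variables.
\item $\forall x\forall y\,(R(x,y)\to r(x)=r'(y))$: with $j+2$ variables.
\item $\forall x\,(p(x)\leftrightarrow r(x)=0)$: with $2$ variables.
\item $\forall x\,(r(x)+r'(x)+1=r''(x)+K_j\cdot[p(x)])$: with $j+1$ variables.
\item The structure is $j$-standard: with $j+2$ variables.
\end{enumerate}
\end{lemma}
\begin{proof}
We prove (a)--(e) by induction on $j$. For $j=1$, (a) is trivial, and (b)--(e) are expressed by Boolean formulas of polynomial size in the digits. Let $j\geq2$, and drop the subscript $j-1$ from $P$, $v$, $v^+$, $\first$ and $\last$. Each inequality displayed below is an instance of (b) at level $j-1$, and so costs $j-2$ variables beyond those shown.

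(a) Coherence says that
\[
\forall d\,\forall\bar x\,\forall d'\,\big(P(d)\wedge P(d')\wedge(r\rl(d,\bar x)\oplus r\rr(\bar x,d'))\to v(d)\neq v(d')\big).
\]

(b) Two numbers differ just in case they differ in some position. We store such a position in a fresh $k$-ary register $u$ of level $j-1$, and the corresponding digit of $r(\bar y)$ in a fresh $k$-ary predicate $q$. Require $u$ to be coherent, which takes $k+j-1$ variables, and require
\begin{align*}
&\forall d\,\forall\bar x\,\big(P(d)\wedge\psi\wedge(r\rl(d,\bar y)\oplus q(\bar x))\to v(d)\neq u(\bar x)\big),\\
&\forall\bar x\,\forall d\,\big(P(d)\wedge\psi\wedge({r'}\rr(\bar z,d)\leftrightarrow q(\bar x))\to u(\bar x)\neq v(d)\big).
\end{align*}
These also take $(k+1)+(j-2)$ variables. Since $v$ takes all values on $P$, they say precisely that, whenever $\psi$ holds, the digit in position $u(\bar x)$ is $q(\bar x)$ in $r(\bar y)$ and $\neg q(\bar x)$ in $r'(\bar z)$.

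(c) The property is equivalent to
\[
\forall d\,\forall x\,\forall y\,\forall d'\,\big(P(d)\wedge P(d')\wedge R(x,y)\wedge(r\rl(d,x)\oplus{r'}\rr(y,d'))\to v(d)\neq v(d')\big).
\]

(d) Take $\forall x\,(p(x)\leftrightarrow\forall d\,(P(d)\to\neg r\rr(x,d)))$.

(e) Store the incoming carries in a fresh coherent unary register $u$ of level $j$. Let $\gamma(d,x)$ say that at least two of $r\rl(d,x)$, ${r'}\rl(d,x)$ and $u\rl(d,x)$ hold. Require, for all $d$ in $P$ and all $x$, that
\begin{gather*}
{r''}\rl(d,x)\leftrightarrow\big(r\rl(d,x)\oplus{r'}\rl(d,x)\oplus u\rl(d,x)\big),\\
\first(d)\to u\rl(d,x),\qquad\last(d)\to(p(x)\leftrightarrow\gamma(d,x)).
\end{gather*}
The carries are propagated by
\[
\forall d\,\forall x\,\forall d'\,\big(P(d)\wedge P(d')\wedge\neg\last(d)\wedge(\gamma(d,x)\oplus u\rr(x,d'))\to v^+(d)\neq v(d')\big).
\]

Finally, we derive (f) for any $j\geq1$. The conditions on $v_j$, $v_j^+$, $\first_j$ and $\last_j$ are secured by (a), (d) and (e), using a fresh register that is everywhere zero. Require also $\exists x\,P_j(x)$ and $\forall x(P_j(x)\to\exists y(P_j(y)\wedge R(x,y)))$, with $R$ fresh, and use (c) to make $R(x,y)$ imply $v_j^+(x)=v_j(y)$. Such an $R$ exists exactly when $v_j$ takes all values on $P_j$.
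\end{proof}

\subsection{Counter structures}

Put $K=K_{m-1}$. A \emph{counter structure} interprets $\fe$, its transitive closure $\ft$, some unary predicates, and some \emph{counters}, which are functions from the domain to $[0,K)$. Below, $r,r',r''$ are counters, $\mu$ is a Boolean combination of unary atoms, and $\psi$ is a Boolean combination of $\fe(x,y)$, $\ft(x,y)$ and unary atoms in $x$ and $y$. A \emph{constraint} has one of the following forms.
\begin{description}
\item[(K1)] $\exists x\,\mu$, or $\forall x\forall y\,\psi$.
\item[(K2)] $\forall x\forall y\,(r(x)=r'(y)\to\psi)$.
\item[(K3)] $\forall x\,(p(x)\leftrightarrow r(x)=0)$, or $\forall x\,(r(x)+r'(x)+1=r''(x)+K\cdot[p(x)])$.
\item[(K4)] The elements satisfying $\mu$ are \emph{exhaustive} for $(r,r')$. This means that $(r,r')$ takes every value in $[0,K)^2$ on them, and that $\ft$ does not hold between any two of them, distinct or not.
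\end{description}

\begin{lemma}\label{lma:counters}
From $n$ and a finite set $\Phi$ of constraints, we can compute in polynomial time an $\FLC{m}$-sentence that is satisfiable if and only if $\Phi$ is.
\end{lemma}
\begin{proof}
Let $h=m-2$. We require the structure to be $h$-standard, and represent counters by coherent unary registers of level $h+1$. A fresh unary predicate $\main$ is required to be non-empty and closed under $\fe$-successors. We impose the constraints (K3) everywhere, and the constraints (K1) and (K2) on $\main$. By Lemma~\ref{lma:registers}, all this takes $m$ variables; in particular, (K2) is the contrapositive of (b) with $k=2$ and $j=m-1$.

Consider a constraint (K4), and write $\mu'$ for $\mu\wedge\main$. The condition on $\ft$ has the form (K1). If $m=2$, we regard $(r,r')$ as a number with $2n$ digits. We state that some element satisfies $\mu'$, and that for each such element there is another with the next number modulo $K^2$. If $m\geq3$, take fresh unary predicates $T,\xi,\xi'$ and a fresh binary predicate $R$. Require $T\subseteq P_h$ and, for all four choices of signs,
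\begin{align*}
&\exists x\,(T(x)\wedge\first_h(x)\wedge\pm\xi(x)\wedge\pm\xi'(x)),\\
&\forall x\,\big(T(x)\wedge\neg\last_h(x)\to\exists y\,(T(y)\wedge\ft(x,y)\wedge R(x,y)\wedge\pm\xi(y)\wedge\pm\xi'(y))\big),\\
&\forall x\forall y\,(R(x,y)\to v_h^+(x)=v_h(y)),\\
&\forall x\,\big(T(x)\wedge\last_h(x)\to\exists y\,(\mu'(y)\wedge\ft(x,y))\big),\\
&\forall x\forall y\,\big(T(x)\wedge\mu'(y)\wedge\ft(x,y)\to(r\rl(x,y)\leftrightarrow\xi(x))\wedge({r'}\rl(x,y)\leftrightarrow\xi'(x))\big).
\end{align*}
The third line takes $h+2=m$ variables. For any two strings of $K_h$ digits, the first three lines yield a $\ft$-chain in $T$ whose $i$th element has $v_h=i$ and carries the $i$th digits in $\xi$ and $\xi'$. The last two lines then yield an element satisfying $\mu'$ whose counters are the given strings. Since $\main$ is closed under successors, $\ft$ remains the closure of $\fe$ when restricted to it. So any model of our sentence restricts to a model of $\Phi$.

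Conversely, take a model of $\Phi$ as the extension of $\main$. For $1\leq j\leq h$, add $K_j$ isolated elements to $P_j$, one with each value of $v_j$. If $m\geq 3$, then for each constraint (K4) add a separate copy $T\subseteq P_h$ of the set of non-empty words over $\{0,1\}^2$ of length at most $K_h$. A word of length $i+1$ has $v_h=i$, carries its last letter in $\xi,\xi'$, and is related by $\fe$ and $R$ to its one-letter extensions. A word of length $K_h$ has an edge to one element satisfying $\mu'$ whose counters it spells. No element satisfying $\mu'$ reaches another, so the last displayed line holds. Give the new elements the counters and unary predicates of $\Phi$ possessed by some fixed old element, and put $v_j=0$ wherever it is still undefined. The registers and auxiliary predicates can now be interpreted level by level.
\end{proof}

\subsection{Encoding the torus}

It remains to describe tilings of the torus of side $2^K=K_m$ by constraints. A \emph{letter} is a quadruple of binary digits. The \emph{word} of a point $(p,q)$ is the sequence of $K$ letters whose $i$th member lists the $i$th digits of $p$, $p+1$, $q$ and $q+1$, with addition modulo $2^K$. These words can be recognized locally. For each of the two coordinates, the first pair of digits is $10$ or $01$; the pair $10$ is followed by $10$ or $01$; and any other pair is followed by $00$ or $11$. We accordingly speak of \emph{initial} letters, and of one letter being able to \emph{follow} another. Only the word of $(-1,-1)$ ends in $1010$.

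\begin{proof}[Proof of Theorem~\ref{th:lower}]
We use counters $v,w,u_0,u_1,u_2$. Constraints (K3) provide a counter $v^+=v+1\bmod K$ and predicates for $v=0$ and $v=K-1$. They also provide a predicate for $v>w$: in the equation $w+z+1=v+K\cdot[p]$, with $z$ a spare counter, $p$ is false exactly when $v>w$.

Unary predicates give every element exactly one \emph{side}, which is \emph{left}, \emph{right} or \emph{bridge}. Every left or right element has exactly one \emph{role}, which is \emph{node}, \emph{goal} or \emph{guard}, and also one letter and one tile. We call $v(a)$ the \emph{value} of $a$. A \emph{leaf} is a node of value $K-1$.

The first group of constraints generates the words of all points. In it, all nodes, goals and guards are left elements.
\begin{enumerate}[label=(\arabic*)]
\item The guards are exhaustive for $(v,w)$. So, for each letter, are the goals with that letter.
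\item Let $x$ be a guard with $v(x)>w(x)$, and $y$ a node or goal. If $v(x)=v(y)$, then $\ft(x,y)$. If $w(x)=v(y)$, then $\neg\ft(x,y)$.
\item Every edge into a goal comes from a guard, or from a node with the same letter. No node is related by $\ft$ to a guard.
\item Let $x$ be a node other than a leaf, and $y$ a goal with $v^+(x)=v(y)$. Then $\neg\fe(x,y)$. If the letter of $y$ can follow that of $x$, then $\ft(x,y)$.
\item For each initial letter, there is a node of value 0 with that letter.
\end{enumerate}

We claim that, for the word $\lambda_0\cdots\lambda_{K-1}$ of any point, there are nodes $a_0,\dots,a_{K-1}$ such that $a_i$ has value $i$ and letter $\lambda_i$, and $\ft(a_i,a_{i+1})$ holds for $i<K-1$. Observe first that, if $a$ and $b$ are nodes or goals with $\ft(a,b)$, then $v(a)\leq v(b)$. Otherwise a guard with counters $(v,w)=(v(a),v(b))$ would reach $a$ but not $b$. Now $a_0$ is given by (5). Having found $a_i$, take a goal $g$ with value $i+1$ and letter $\lambda_{i+1}$. By (4), we have $\ft(a_i,g)$ and $\neg\fe(a_i,g)$. Since $\ft$ is the \emph{closure} of $\fe$, there is an element $d$ with $\ft(a_i,d)$ and $\fe(d,g)$. By (3), $d$ is a node with letter $\lambda_{i+1}$. Its value is $i$ or $i+1$ by the observation, and is not $i$ by (4). Put $a_{i+1}=d$. This proves the claim.

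The second group is the mirror image of the first.
\begin{enumerate}[label=(\arabic*),start=6]
\item Conditions (1)--(5) hold for the right elements, with $\fe$ and $\ft$ replaced by their converses.
\end{enumerate}
These are again constraints, as we see by exchanging $x$ and $y$. They yield, for each point, a chain of right nodes spelling its word, in which the leaf reaches all the other members.

The third group compares left and right chains. Let $\mathcal{C}_0$ be the identity on $\mathcal{C}$, and put $\mathcal{C}_1=\mathcal{C}_H$ and $\mathcal{C}_2=\mathcal{C}_V$. Call $(p,q)$, $(p+1,q)$ and $(p,q+1)$ the \emph{$j$-neighbour} of $(p,q)$ for $j=0,1,2$, respectively. Letters $b_1b_2b_3b_4$ and $b'_1b'_2b'_3b'_4$ are said to \emph{$j$-match} if $b'_1b'_3$ equals $b_1b_3$, $b_2b_3$ or $b_1b_4$, respectively. Thus one point has another as its $j$-neighbour exactly when their words $j$-match in every position.
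\begin{enumerate}[label=(\arabic*),start=7]
\item There is no edge from a left element to a right element. Every left leaf is related by $\ft$ to every right leaf.
\item Every bridge carries two tiles $c,c'$ and, for $j=0,1,2$, two letters $\lambda^{(j)},\lambda'^{(j)}$. If these letters $j$-match, then $(c,c')\in\mathcal{C}_j$.
\item Let $x$ be a left node and $y$ a bridge with $\ft(x,y)$. If $v(x)=u_j(y)$, then $x$ has the letter $\lambda^{(j)}$ of $y$. If $x$ is a leaf, it has the tile $c$ of $y$.
\item Let $x$ be a bridge and $y$ a right node with $\ft(x,y)$. If $u_j(x)=v(y)$, then $y$ has the letter $\lambda'^{(j)}$ of $x$. If $y$ is a leaf, it has the tile $c'$ of $x$.
\item Every left leaf with letter $1010$ has the tile $c_0$.
\end{enumerate}
Let $\Phi$ be the resulting set of constraints. It can be computed in polynomial time.

Suppose that $\Phi$ has a model. For each point, choose a left and a right chain spelling its word, and let $f(p,q)$ and $f'(p,q)$ be the tiles of their leaves. Let $(p',q')$ be the $j$-neighbour of $(p,q)$. By (7), there is a path from the left leaf for $(p,q)$ to the right leaf for $(p',q')$, and it passes through a bridge $d$. Every member of the left chain reaches $d$, and $d$ reaches every member of the right chain. By (9) and (10), the letters $\lambda^{(j)},\lambda'^{(j)}$ of $d$ are those in position $u_j(d)$ of the two words, and so they $j$-match. The tiles of $d$ are $f(p,q)$ and $f'(p',q')$, so by (8) this pair lies in $\mathcal{C}_j$. For $j=0$ we obtain $f=f'$, and then for $j=1,2$ we find that $f$ is a tiling. By (11), $f(-1,-1)=c_0$.

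Conversely, let $f$ be a tiling with $f(-1,-1)=c_0$. As left nodes, take the non-empty prefixes of the words of points. A prefix of length $i+1$ has value $i$ and carries its last letter, and the word of $(p,q)$ has the tile $f(p,q)$. Take one left guard for each pair $(v,w)$, and one left goal for each such pair and each letter. A node has edges to the nodes extending it by one letter, and to the goals sharing its value and letter. A guard with $v>w$ has edges to the nodes and goals sharing its value. The right elements form a copy of this graph with all edges reversed. For each left leaf $a$ and right leaf $b$, add a bridge with an edge from $a$ and an edge to $b$, carrying their tiles. Let its counter $u_j$ be a position at which their words fail to $j$-match, if there is one, and let $\lambda^{(j)},\lambda'^{(j)}$ be the letters in position $u_j$. Any data not specified here, or determined by the arithmetical constraints, are arbitrary.

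Paths between left elements stay on the left, and values never decrease along them. Left guards have no incoming edges, and left goals no outgoing edges. A node reaches the goals required by (4) through its extensions. So (1)--(5) hold, and (6) holds by symmetry. Conditions (7) and (11) are immediate. The left nodes that reach a bridge are the prefixes of its left leaf, and dually on the right, which gives (9) and (10). If the letters $\lambda^{(j)},\lambda'^{(j)}$ of a bridge $j$-match, then the two words $j$-match everywhere, and (8) holds because $f$ is a tiling.

Thus $\Phi$ is satisfiable exactly when the required tiling exists, and Lemma~\ref{lma:counters} completes the reduction.
\end{proof}

By Theorem~\ref{th:upper}, satisfiability and finite satisfiability coincide for $\FLC{m}$. Combining the two theorems, we obtain:

\begin{corollary}\label{cor:main}
For every $m\geq2$, the satisfiability and finite satisfiability problems for $\FLC{m}$ and for $\FLCe{m}$ are all $m$-\NExp-complete.
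\end{corollary}

\section{Conclusions}

We have shown that the fluted fragment remains decidable when one binary relation is accompanied by its transitive closure, and that it keeps the finite model property provided equality is absent. For each fixed number $m\geq2$ of variables, both satisfiability problems are $m$-\NExp-complete. The number of exponentials in our bound on model size is therefore optimal: an $(m-1)$-tuply exponential bound would place these problems in $(m-1)$-\NExp{} for $\FLC{m}$, contrary to the non-deterministic time hierarchy theorem.

In the presence of equality, there is little room for extension. A second closure, or even a second transitive relation, leads to undecidability by~\cite{PT19}, and so does the passage from $\FLCe{2}$ to full two-variable logic by~\cite{Mich26}. We leave open whether counting quantifiers can be added, as they can for a transitive relation~\cite{PT23}. Our construction does not extend directly to that case, because Lemmas~\ref{lma:cliques} and~\ref{lma:build} add edges and duplicate cliques, and so do not respect upper bounds on numbers of successors.

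\begin{thebibliography}{99}\small

\bibitem{Bed21} B.~Bednarczyk. Exploiting forwardness: satisfiability and query-entailment in forward guarded fragment. In \emph{JELIA 2021}, LNCS 12678, pages 179--193, 2021.

\bibitem{BGG97} E.~B\"orger, E.~Gr\"adel and Y.~Gurevich. \emph{The Classical Decision Problem}. Springer, 1997.

\bibitem{FL79} M.~J. Fischer and R.~E. Ladner. Propositional dynamic logic of regular programs. \emph{Journal of Computer and System Sciences}, 18(2):194--211, 1979.

\bibitem{GKV97} E.~Gr\"adel, P.~Kolaitis and M.~Vardi. On the decision problem for two-variable first-order logic. \emph{Bulletin of Symbolic Logic}, 3(1):53--69, 1997.

\bibitem{KM12} E.~Kiero\'nski and J.~Michaliszyn. Two-variable universal logic with transitive closure. In \emph{CSL 2012}, LIPIcs, 2012.

\bibitem{LW05} C.~Lutz and D.~Walther. PDL with negation of atomic programs. \emph{Journal of Applied Non-Classical Logics}, 15(2), 2005.

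\bibitem{Mich09} J.~Michaliszyn. Decidability of the guarded fragment with the transitive closure. In \emph{ICALP 2009}, LNCS, 2009.

\bibitem{Mich26} J.~Michaliszyn. Satisfiability in two-variable logic with transitivity and transitive closure. arXiv:2612.26503, 2026.

\bibitem{PST19} I.~Pratt-Hartmann, W.~Szwast and L.~Tendera. The fluted fragment revisited. \emph{Journal of Symbolic Logic}, 84(3), 2019.

\bibitem{PT19} I.~Pratt-Hartmann and L.~Tendera. The fluted fragment with transitivity. In \emph{MFCS 2019}, LIPIcs 138, pages 18:1--18:15, 2019. Extended version: arXiv:1906.09131.

\bibitem{PT22} I.~Pratt-Hartmann and L.~Tendera. The fluted fragment with transitive relations. \emph{Annals of Pure and Applied Logic}, 173(1), 2022. arXiv:2006.11169.

\bibitem{PT23} I.~Pratt-Hartmann and L.~Tendera. Adding transitivity and counting to the fluted fragment. In \emph{CSL 2023}, LIPIcs, article 32, 2023.

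\bibitem{Purdy96} W.~C. Purdy. Fluted formulas and the limits of decidability. \emph{Journal of Symbolic Logic}, 61(2):608--620, 1996.

\bibitem{Quine69} W.~V. Quine. On the limits of decision. In \emph{Proceedings of the 14th International Congress of Philosophy}, volume III, pages 57--62, 1969.

\bibitem{Stock74} L.~J. Stockmeyer. \emph{The Complexity of Decision Problems in Automata Theory and Logic}. PhD thesis, MIT, 1974.

\bibitem{ST13} W.~Szwast and L.~Tendera. $\mathrm{FO}^2$ with one transitive relation is decidable. In \emph{STACS 2013}, LIPIcs, 2013. (Cited only for its bound on the size of cliques.)

\end{thebibliography}

\end{document}
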